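\documentclass[letterpaper,11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lpoa}{\mathrm{LPoA}}
\newcommand{\beats}{\mathrel{\triangleright}}

\begin{document}

\title{\bf A note on the limits of deterministic position mechanisms \\ with known or partially known budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the liquid price of anarchy of position mechanisms can be reduced below $2$ when the designer has information about the budgets of the $n$ advertisers. For every set of budget vectors that the designer considers possible, we prove a lower bound for all deterministic mechanisms whose pure Nash equilibria exist and are individually rational, and we match it within a factor of $1+\varepsilon$ for every $\varepsilon>0$. For public budgets $c_1\geq\dots\geq c_n$, the bound is $\max\{\varphi,\,1+\max_i c_{i+1}/c_i\}$, where $\varphi\approx1.618$ is the golden ratio, and it is also tight for deterministic truthful mechanisms. If the budgets are known only up to a common factor, $\varphi$ is replaced in the price of anarchy bound by the root of $x(x-1)^{n-1}=1$ in $(1,2)$.
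\end{abstract}

\section{Introduction}
Search engines sell advertising positions of different click-through rates by means of position mechanisms~\cite{EOS07,V07}. The advertisers have budgets, and the seller often knows something about them. She may know the exact amounts, a range for each amount, or only which advertisers are richer than others. We ask how much efficiency this information can buy.

The usual efficiency benchmark under budgets is the {\em liquid welfare} of Dobzinski and Paes Leme~\cite{DPL14} (see also \cite{ST13,AFGR17}), in which no player counts for more than her budget. Voudouris~\cite{V19} applied it to the generalized second price auction (GSP), to VCG, and to the {\em expressive generalized first price auction} (EGFP) of D\"utting {\em et al.}~\cite{DFP14}. He obtained a tight bound of $2$ on their liquid price of anarchy for pure equilibria, for the first two under an assumption that rules out overbidding. He then asked whether some position mechanism does better, and whether budgets that are known, or can be inferred, lead to better guarantees. Recently, Kroll {\em et al.}~\cite{KST26} bounded the liquid welfare of standard auctions, including GSP, at coarse correlated equilibria. Our concern is instead the best that any deterministic mechanism can do.

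The closest results on known budgets come from other settings. For a divisible resource, there is a lower bound of $4/3$ both for truthful mechanisms~\cite{DPL14} and for the liquid price of anarchy~\cite{CV18}. Voudouris~\cite{V20} proved a lower bound of $4/3-2/(3m)$ for simple combinatorial auctions with $m$ items. Lu and Xiao~\cite{LX15} designed a truthful mechanism for a divisible resource with approximation ratio $\varphi=(1+\sqrt5)/2$, but did not give a matching lower bound for all mechanisms. Randomized clinching auctions for positions with a common public budget are studied in~\cite{HBC26}. For deterministic position mechanisms, we are aware of no earlier guarantee below $2$ that covers all click-through rates, and of no bound that is tight for every budget vector.

We describe the knowledge of the designer by an arbitrary set $\calC$ of possible budget vectors. We consider all deterministic mechanisms whose pure equilibria exist and are individually rational, with any bid format and any payment rule. Our main result is that the infimum of their liquid price of anarchy equals an explicit max-min quantity $\rho(\calC)$, which always lies in $[\varphi,2]$. The following table lists some of its values. Here, $\varphi_n$ is the root of $x(x-1)^{n-1}=1$ in $(1,2)$, so that $\varphi_2=\varphi$, $\varphi_3\approx1.755$, and $\varphi_n$ tends to $2$.

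\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
The designer knows & Best possible bound \\ \hline
the budgets $c_1\geq\dots\geq c_n$ & $\max\{\varphi,\ 1+\max_i c_{i+1}/c_i\}$ \\
intervals $[\ell_i,h_i]\ni c_i$ with $h_{i+1}\leq\ell_i$ & $\max\{\varphi,\ 1+\max_i h_{i+1}/\ell_i\}$ \\
the budgets $c_1\geq\dots\geq c_n$ up to a common factor & $\max\{\varphi_n,\ 1+\max_i c_{i+1}/c_i\}$ \\
only that $c_{i+1}\leq q\,c_i$ for all $i$, where $0<q\leq1$ & $\max\{\varphi_n,\ 1+q\}$ \\
the budgets, but not who has which & $2$
\end{tabular}
\end{center}

\noindent
Thus, public budgets allow such a mechanism to improve on $2$ if and only if they are pairwise distinct, and no information about the budgets takes it below the golden ratio. In the first four rows, the bound is approached by a mechanism that keeps the allocation rule of EGFP and changes only its payments. In the first two rows, it is also tight for deterministic truthful mechanisms.

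Our lower bound transfers an equilibrium from one game to another, an idea that we take from Caragiannis and Voudouris~\cite{CV18}. To match it, we compare the offers of the players in pairs and show that a cycle among affordable offers would yield a stronger lower bound. The offers can therefore be ranked, and outcomes that are stable for the ranking have the required welfare. Stable outcomes have been used for position auctions with payment limits by Aggarwal {\em et al.}~\cite{AMPP09} and Ashlagi {\em et al.}~\cite{ABH+10}; we obtain ours from a theorem of Hatfield and Milgrom~\cite{HM05}. Working with a $1/\varphi$ fraction of each public budget is an idea of Lu and Xiao~\cite{LX15}, and our mechanism for completely general sets $\calC$ follows the construction of Maskin~\cite{M99}.

Section~\ref{sec:prelim} contains the model and the definition of $\rho(\calC)$. In Section~\ref{sec:results}, we prove the lower bound, evaluate it, and show that it is tight. Section~\ref{sec:open} lists some questions that remain open.

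\section{Preliminaries}\label{sec:prelim}
We use the model of~\cite{V19}, with $n\geq2$ players and $n$ positions. The click-through rates (CTRs) of the positions are $\alpha_1\geq\dots\geq\alpha_n>0$. Player $i$ has a value $v_i>0$ per click and a budget $c_i>0$. An {\em outcome} $(\sigma,\pp)$ gives each player $i$ a distinct position $\sigma_i$ and charges her $p_i\in\R$. Her utility is $u_i=\alpha_{\sigma_i}v_i-p_i$ if $p_i\leq c_i$, and $-\infty$ otherwise. The liquid welfare of the outcome is
$$\LW=\sum_i\min\{\alpha_{\sigma_i}v_i,c_i\},$$
and $\OPT$ denotes its maximum over all assignments. Inequalities between vectors are coordinatewise.

\subsection*{Information about the budgets}
The designer knows $\al$ and a non-empty set $\calC\subseteq\R_{>0}^n$ that contains the budget vector $\cc$. She does not know $\vv$. Public budgets correspond to $\calC=\{\cc\}$, and private budgets to $\calC=\R_{>0}^n$. We measure how close two budgets can be by
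$$q(\calC)=\sup_{\cc\in\calC}\ \max_{i\neq j}\ \min\{c_i/c_j,\,c_j/c_i\}.$$
We call $\calC$ {\em directed} if for any $\cc,\cc'\in\calC$ there is $\cc''\in\calC$ with $\cc''\geq\cc$ and $\cc''\geq\cc'$. Every product set $\calC_1\times\dots\times\calC_n$ is directed, and so is every set that is closed under multiplication by positive scalars.

\subsection*{Mechanisms and the liquid price of anarchy}
For each $\al$, a mechanism $M$ specifies an arbitrary set of bids for every player and a deterministic map from bid profiles to outcomes. Both may depend on $\calC$. An {\em equilibrium} always means a pure Nash equilibrium of the game defined by $M$, $\al$, $\vv$ and $\cc$. We make no assumption about overbidding.

We call $M$ {\em admissible} for $\calC$ if every such game with $\cc\in\calC$ has an equilibrium, and all utilities are non-negative at every equilibrium. Its liquid price of anarchy $\lpoa(M,\calC)$ is the supremum of $\OPT/\LW$ over these games and their equilibria.

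A mechanism is {\em truthful} if each player is asked for her value and budget, and answering correctly is a dominant strategy that guarantees non-negative utility. Its {\em approximation ratio} on $\calC$ is the supremum of $\OPT/\LW$ under correct answers, over all $\al$, $\vv$ and $\cc\in\calC$.

\subsection*{EGFP and price lists}
In EGFP, player $i$ bids $b_{i,s}\geq0$ for every position $s$. For $s=1,\dots,n$ in turn, position $s$ goes to the player with the highest bid for it among those still unassigned, with ties broken by index, and she pays that bid. {\em EGFP with price lists} has the same allocation rule, together with a non-decreasing function $g_i$ for each player, where $g_i(0)=0$. If player $i$ gets a position $s<n$, she pays $g_i(b_{i,s})$. The last position is free.

\subsection*{The quantity $\rho(\calC)$}
For players $i\neq j$ and amounts $x,y>0$, let
\begin{equation}\label{eq:r}
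r_{ij}(y,x)=\max\left\{\frac{y}{x},\ \ 1+\sup_{\cc\in\calC:\ c_j\geq x}\frac{\min\{y,c_i\}}{c_j}\right\},
\end{equation}
where an empty supremum is $0$. Informally, this is the risk in giving a position to player $j$, who offers $x$, when player $i$ offers $y$. The first term is the loss if the offers are the actual values. The second is the loss if $j$ values clicks so highly that she would contribute her whole budget even in a much worse position.

A vector $\av\in\R_{>0}^n$ is {\em feasible} if $\av\leq\cc$ for some $\cc\in\calC$. We define
\begin{equation}\label{eq:rho}
\rho(\calC)=\sup_{\av\text{ feasible}}\ \min_{j}\ \max_{i\neq j}\ r_{ij}(a_i,a_j).
\end{equation}

\section{Bounds on the liquid price of anarchy}\label{sec:results}
Theorem~\ref{thm:lower} shows that no admissible mechanism does better than $\rho(\calC)$, and Theorem~\ref{thm:values} computes $\rho(\calC)$ in cases that cover the table above. The matching upper bounds follow in Theorems~\ref{thm:capped} and~\ref{thm:upper}.

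\begin{theorem}\label{thm:lower}
Every mechanism $M$ that is admissible for $\calC$ has $\lpoa(M,\calC)\geq\rho(\calC)$. Every deterministic truthful mechanism has approximation ratio at least $\sup_{\cc\in\calC}\rho(\{\cc\})$ on $\calC$.
\end{theorem}

\begin{proof}
Fix a feasible vector $\av\leq\cc^0\in\calC$ and a number $\lambda$ with $1<\lambda<\min_j\max_{i\neq j}r_{ij}(a_i,a_j)$. For the first claim, it suffices to find an equilibrium with $\OPT/\LW>\lambda$. Let $A=\sum_k a_k$. By \eqref{eq:r}, for each player $j$ we can fix a player $i\neq j$ such that one of the following holds for all sufficiently small $\delta>0$:
\begin{itemize}
\item[(i)] $a_i>\lambda(a_j+\delta A)$;
\item[(ii)] for a fixed $\cc\in\calC$, we have $c_j\geq a_j$, $\ \cc\geq\delta\av$, and $c_j+\min\{a_i,c_i\}>\lambda(c_j+\delta A)$.
\end{itemize}
Choose $\delta\in(0,1)$ that works for all $j$, and let $\al=(1,\delta,\dots,\delta)$.

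\paragraph{Admissible mechanisms.}
Let $\bb$ be an equilibrium of the game with values $\av$ and budgets $\cc^0$, and let $j$ be the player in the first position. If (i) holds for $j$, we are done, since $\LW\leq a_j+\delta A$ and $\OPT\geq a_i$.

Suppose that (ii) holds for $j$. We first observe that $\bb$ remains an equilibrium if the budget constraints are removed. Indeed, a deviation in which player $k$ pays more than $c^0_k\geq a_k$ gives her negative utility, whereas her utility at $\bb$ is non-negative. Next, raise the value of $j$ from $a_j$ to $c_j/\delta$. Since $j$ has the largest CTR at $\bb$, her utility at $\bb$ increases at least as much as her utility under any deviation. Hence, $\bb$ is still an equilibrium. Finally, impose the budgets $\cc$. The original utilities were non-negative, so the payments at $\bb$ satisfy $p_j\leq a_j\leq c_j$ and $p_k\leq\delta a_k\leq c_k$ for $k\neq j$. This last step therefore leaves the utilities at $\bb$ unchanged and improves no deviation.

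We have obtained a game with budgets in $\calC$ in which $\bb$ is an equilibrium and $\LW\leq c_j+\delta A$. Player $j$ now contributes $c_j$ in every position, so placing $i$ first shows that $\OPT\geq c_j+\min\{a_i,c_i\}$. By (ii), $\OPT/\LW>\lambda$.

\paragraph{Truthful mechanisms.}
It suffices to consider $\calC=\{\cc\}$, so that $\cc^0=\cc$. Let $j$ get the first position when the values are $\av$. Case (i) is as before. In case (ii), we only need to check that $j$ keeps this position when her value becomes $c_j/\delta$. Suppose that she does not, and let $p,p'\leq c_j$ be her old and new payments. Truthfulness in the two instances gives $(1-\delta)a_j\geq p-p'\geq(1-\delta)c_j/\delta$, which contradicts $a_j\leq c_j$.
\end{proof}

\begin{theorem}\label{thm:values}
Let $q=q(\calC)$.
\begin{itemize}
\item[(a)] For every $\calC$, we have $\max\{\varphi,1+q\}\leq\rho(\calC)\leq2$.
\item[(b)] If $\calC$ is a product set, then $\rho(\calC)=\max\{\varphi,1+q\}$.
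\item[(c)] If $\calC$ is closed under multiplication by positive scalars and all its vectors satisfy $c_1\geq\dots\geq c_n$, then $\rho(\calC)=\max\{\varphi_n,1+q\}$.
\item[(d)] If $\calC$ contains all permutations of some vector, then $\rho(\calC)=2$.
\end{itemize}
\end{theorem}

\begin{proof}
Once $\av$ is fixed, we write $r_{ij}$ for $r_{ij}(a_i,a_j)$. Recall that $\varphi=1+1/\varphi$.

\paragraph{(a)}
If $a_j$ is a largest entry of $\av$, then $r_{ij}\leq2$ for all $i\neq j$. This proves the upper bound. For the lower bound, take $\cc\in\calC$ and players $i\neq j$ with $c_i\leq c_j$. Let $a_i=c_i$, and let $a_k=\min\{c_k,c_i/2\}$ for $k\neq i,j$, so that $r_{ik}\geq2$. The choice $a_j=c_i/\varphi$ gives $r_{ij}\geq\varphi$ and $r_{ji}\geq1+1/\varphi$, so $\rho(\calC)\geq\varphi$. The choice $a_j=c_i$ gives $r_{ij}\geq1+c_i/c_j$ and $r_{ji}\geq2$, so $\rho(\calC)\geq1+c_i/c_j$.

\paragraph{(b)}
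Let $\av$ be feasible. Define $m_k=\inf\{z\in\calC_k:z\geq a_k\}$ and $e_k=\min\{a_k,m_k/\varphi\}$, so that $a_k/\varphi\leq e_k\leq a_k$. Let $j$ maximize $e_j$, and consider any $i\neq j$. Then $a_i\leq\varphi e_i\leq\varphi e_j\leq\varphi a_j$, which bounds the first term of $r_{ij}$.

The second term is at most $1+a_i/m_j$. If $e_i=a_i$, then $a_i\leq e_j\leq m_j/\varphi$. Otherwise, $m_i/\varphi=e_i\leq e_j\leq m_j/\varphi$. Since $(m_k)_k$ is a positive vector in the closure of $\calC$, the inequality $m_i\leq m_j$ implies that $a_i\leq m_i\leq q\,m_j$. In both cases, $r_{ij}\leq\max\{\varphi,1+q\}$.

\paragraph{(c)}
Let $\theta=\varphi_n-1\in(0,1)$, so that $\theta^{1-n}=\varphi_n$. The vector with entries $a_k=\theta^{n-k}$ is feasible by scaling, and it has $r_{n1}\geq\theta^{1-n}=\varphi_n$. For $j\geq2$, scale a vector $\cc\in\calC$ so that $c_j=a_j$. Then $c_{j-1}\geq a_j\geq a_{j-1}$, and thus $r_{j-1,j}\geq1+\theta=\varphi_n$. Together with (a), this gives the lower bound.

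Conversely, given any feasible $\av$, let $j$ maximize $\theta^ja_j$, so that $a_i\leq\theta^{j-i}a_j$ for all $i$. For $i<j$, we have $a_i\leq\theta a_j$, and hence $r_{ij}\leq1+\theta$. For $i>j$, the first term of $r_{ij}$ is at most $\theta^{1-n}$, and the second is at most $1+q$ because $c_i\leq q\,c_j$ throughout $\calC$.

\paragraph{(d)}
Let $z$ be the smallest entry of that vector, and let $\av=(z,\dots,z)$. For every $j$, some permutation has $c_j=z$. Hence, $r_{ij}\geq2$ for all $i\neq j$.
\end{proof}

We turn to the upper bounds. For an outcome with finite utilities and players $i\neq j$, let
$$w_{ij}=\min\{c_i,\ \alpha_{\sigma_j}v_i-u_i\}.$$
This is the most that $i$ is willing and able to pay for the position of $j$. The next lemma shows that the two risks in \eqref{eq:r} are the only ones that matter, whatever the CTRs are.

\begin{lemma}\label{lem:welfare}
Let $\lambda\geq1$, and consider an outcome with $0\leq p_i\leq c_i$ and $u_i\geq0$ for all $i$. If $w_{ij}\leq\min\{\lambda p_j,(\lambda-1)c_j\}$ for all $i\neq j$, then $\OPT\leq\lambda\cdot\LW$.
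\end{lemma}

\begin{proof}
Let $d_j=\min\{\lambda p_j,(\lambda-1)c_j\}\geq0$. Let $o_i$ be the position of player $i$ in an optimal assignment, and let $D=\{i:o_i\neq\sigma_i\}$. For $i\in D$, let $j$ be the player with $\sigma_j=o_i$. Since $w_{ij}\leq d_j$, we have $c_i\leq d_j$ or $\alpha_{o_i}v_i\leq u_i+d_j$. In both cases, $\min\{\alpha_{o_i}v_i,c_i\}\leq\min\{u_i,c_i\}+d_j$. The map $i\mapsto j$ permutes $D$, so
\begin{align*}
\sum_{i\in D}\min\{\alpha_{o_i}v_i,c_i\}
&\leq\sum_{j\in D}\big(\min\{u_j,c_j\}+d_j\big)\\
&\leq\sum_{j\in D}\min\{u_j+\lambda p_j,\lambda c_j\}
\leq\lambda\sum_{j\in D}\min\{\alpha_{\sigma_j}v_j,c_j\}.
\end{align*}
The players outside $D$ contribute equally to $\OPT$ and $\LW$.
\end{proof}

We also need a property of the EGFP allocation rule. The deviation in it is the one used in~\cite{V19}.

\begin{lemma}\label{lem:deviation}
Suppose that the EGFP allocation rule gives position $s$ to player $j$ at $\bb$. If a player $i\neq j$ deviates by bidding more than $b_{j,s}$ for position $s$ and zero for all other positions, then she gets one of the positions $1,\dots,s$.
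\end{lemma}

\begin{proof}
Suppose that $i$ gets no position before $s$. Let $S_t$ and $S'_t$ be the sets of players competing for position $t$ before and after the deviation. We show by induction that $S'_t\setminus\{i\}\subseteq S_t$ for $t\leq s$. This is clear for $t=1$. If it holds for some $t<s$ and the original winner of $t$ belongs to $S'_t\setminus\{i\}$, then she wins $t$ again. So she never belongs to $S'_{t+1}\setminus\{i\}$, and the inclusion holds for $t+1$. It follows that all opponents of $i$ for position $s$ bid at most $b_{j,s}$, and $i$ wins it.
\end{proof}

For public budgets, these two lemmas already show that a simple cap on the bids is enough.

\begin{theorem}\label{thm:capped}
Let $\cc$ be public, and consider EGFP in which each player $i$ may bid at most $c_i/\varphi$ for any position. Every equilibrium satisfies $\OPT\leq\max\{\varphi,1+q(\{\cc\})\}\cdot\LW$.
\end{theorem}

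\begin{proof}
Utilities at equilibrium are non-negative, since a player can bid zero. For $i\neq j$, we have
$$\min\{w_{ij},c_i/\varphi\}\leq p_j\leq c_j/\varphi.$$
Indeed, if the first inequality failed, then by Lemma~\ref{lem:deviation} player $i$ would gain by bidding slightly more than $p_j$ for position $\sigma_j$ and zero elsewhere. Since $w_{ij}\leq c_i$, it follows that $w_{ij}\leq\varphi p_j$. It also follows that $w_{ij}\leq c_j/\varphi=(\varphi-1)c_j$ or $c_i\leq c_j$. In the latter case, $w_{ij}\leq c_i\leq q(\{\cc\})\,c_j$. Lemma~\ref{lem:welfare} completes the proof.
\end{proof}

Theorem~\ref{thm:capped} does not assert that an equilibrium exists. The next theorem guarantees existence, at an arbitrarily small loss, and covers every $\calC$.

\begin{theorem}\label{thm:upper}
For every $\calC$ and $\varepsilon>0$, there is a mechanism $M$ that is admissible for $\calC$ and has $\lpoa(M,\calC)\leq(1+\varepsilon)\rho(\calC)$. If $\calC$ is directed or $n=2$, then $M$ can be taken to be EGFP with price lists, and there is also a deterministic truthful mechanism with approximation ratio at most $(1+\varepsilon)\rho(\calC)$ on $\calC$.
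\end{theorem}

The proof uses three more lemmas. Fix $\calC$ and $\varepsilon$, and write $\rho=\rho(\calC)$, which exceeds $1$ by Theorem~\ref{thm:values}. An {\em offer} is a pair $(i,y)$ of a player and an amount $y\geq0$. For $x,y>0$, we say that $(i,y)$ {\em beats} $(j,x)$, and write $(i,y)\beats(j,x)$, if
$$i=j\ \text{ and }\ y>x,\qquad\text{or}\qquad i\neq j\ \text{ and }\ r_{ij}(y,x)>\rho.$$
In addition, an offer of amount zero is beaten by every offer of positive amount and beats nothing. The relation $(i,y)\beats(j,x)$ holds whenever $y>\rho x$, and it is preserved when $y$ is raised or $x$ is lowered. If it holds with $i\neq j$ and $y\leq\rho x$, then it has a {\em witness}, that is, a vector $\cc\in\calC$ with $c_j\geq x$ and $\min\{y,c_i\}>(\rho-1)c_j$.

\begin{lemma}\label{lem:acyclic}
For every $\cc\in\calC$, the relation $\beats$ has no cycle among the offers $(i,y)$ with $y\leq c_i$. If $\calC$ is directed or $n=2$, then it has no cycle at all.
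\end{lemma}

\begin{proof}
All amounts in a cycle are positive. If a cycle contains $(i,y)$ and $(i,y')$ with $y<y'$, then $(i,y')$ beats the successor of $(i,y)$, which gives a shorter cycle on a subset of the offers. So, in each of the three cases below, the offers in a shortest cycle belong to distinct players.

\paragraph{Offers within $\cc$.}
Take a shortest cycle, and let $a_i$ be the amount of player $i$ in it. For each player $k$ outside the cycle, choose $a_k\in(0,c_k]$ so small that an offer of the cycle beats $(k,a_k)$. Then $\av$ is feasible, and for every $j$ there is $i\neq j$ with $r_{ij}(a_i,a_j)>\rho$. This contradicts \eqref{eq:rho}.

\paragraph{Two players.}
A shortest cycle consists of $(1,a_1)$ and $(2,a_2)$, say with $a_2\leq a_1$. Then $(2,a_2)\beats(1,a_1)$ has a witness $\cc$. Lowering $a_2$ to $\min\{a_2,c_2\}$ preserves both relations and gives a cycle within $\cc$, which is impossible.

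\paragraph{Directed sets.}
Call $(i,y)$ {\em plausible} if $y\leq c_i$ for some $\cc\in\calC$. Suppose that a shortest cycle contains $(k,z)\beats(i,y)\beats(j,x)$, where $(i,y)$ is not plausible. The first relation has no witness, so $z>\rho y$. If also $y>\rho x$, then $z>\rho x$. The offers $(k,z)$ and $(j,x)$ would then be different, and the former would beat the latter, giving a shorter cycle. Hence, the second relation has a witness $\cc$. Lowering $y$ to $c_i$ preserves both relations and makes the offer plausible.

By repeating this step, we obtain a cycle of plausible offers. Since $\calC$ is directed, they all lie within a single vector of $\calC$, which is again impossible.
\end{proof}

Our mechanisms charge amounts from the grid $G=\{(1+\varepsilon)^k:k\in\Z\}$, or nothing. Let $G_0=G\cup\{0\}$. Given a relation $R$ on offers, we call an outcome {\em $R$-stable} for $(\vv,\cc)$ if:
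\begin{itemize}
\item[(S1)] for all $i$, we have $p_i\in G_0$, $\ p_i\leq c_i$, and $u_i\geq\alpha_nv_i$;
\item[(S2)] for all $i\neq j$ and $y\in G$ with $y\leq c_i$ and $(i,y)\mathrel{R}(j,p_j)$, we have $u_i\geq\alpha_{\sigma_j}v_i-y$.
\end{itemize}

\begin{lemma}\label{lem:stable}
If $\cc\in\calC$, then every $\beats$-stable outcome satisfies $\OPT\leq(1+\varepsilon)\rho\cdot\LW$.
\end{lemma}

\begin{proof}
We verify the condition of Lemma~\ref{lem:welfare} for $\lambda=(1+\varepsilon)\rho$. It is trivial if $w_{ij}\leq0$. Otherwise, choose $y\in G$ with $w_{ij}/(1+\varepsilon)\leq y<w_{ij}$. Then $y\leq c_i$ and $\alpha_{\sigma_j}v_i-y>u_i$, so by (S2) the offer $(i,y)$ does not beat $(j,p_j)$. Hence, $p_j>0$ and $r_{ij}(y,p_j)\leq\rho$. Since $c_j\geq p_j$, the true vector $\cc$ takes part in the supremum in \eqref{eq:r}. Therefore, $y\leq\rho p_j$ and $y\leq(\rho-1)c_j$. It remains to multiply by $1+\varepsilon$ and to note that $(1+\varepsilon)(\rho-1)\leq\lambda-1$.
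\end{proof}

A {\em ranking} is a strict linear order $\succ$ on $[n]\times G_0$ in which each offer of positive amount is above all offers of sufficiently small amount.

To find stable outcomes for a ranking, we use the following special case of the results of Hatfield and Milgrom~\cite{HM05}. Consider finitely many contracts, each between one player and one position. Every player and every position signs at most one contract, and has a strict preference over its contracts and the option of signing none. Then, player-proposing deferred acceptance selects contracts such that no party prefers signing none, and no contract is preferred by both of its parties to what they receive. Moreover, no player can obtain a result that she prefers by misreporting her preference.

\begin{lemma}\label{lem:truthful}
For every ranking $\succ$ and every $\al$, there is a deterministic truthful mechanism whose outcome at each reported profile $(\vv,\cc)$ is $\succ$-stable for that profile.
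\end{lemma}

\begin{proof}
We first use the finite grid $G_m=\{0\}\cup\{(1+\varepsilon)^k:|k|\leq m\}$, where $m\geq1$. There is a contract $(i,s,x)$ for each player $i$, position $s<n$ and price $x\in G_m$. Each position orders its contracts by applying $\succ$ to $(i,x)$, and prefers all of them to signing none. Player $i$ prefers $(i,s,x)$ to signing none exactly when $x\leq c_i$ and $\alpha_sv_i-x\geq\alpha_nv_i$. She orders such contracts by $\alpha_sv_i-x$, with a fixed rule for ties.

Run deferred acceptance. Some player signs nothing, and she would accept any position at price zero. Hence, all positions $s<n$ are filled, and we give position $n$ for free to the one remaining player. Call this mechanism $\Phi_m$. By the quoted result, it is truthful, and its outcomes satisfy (S1), as well as (S2) for $y\in G_m$. For $\sigma_j=n$, condition (S2) follows from (S1).

We now pass to the limit. At each profile, all outcomes of $\Phi_1,\Phi_2,\dots$ lie in a compact set, because $p_i\in G_0\cap[0,c_i]$. By Tychonoff's theorem, the sequence $(\Phi_m)$ has a cluster point $\Phi$ in the topology of pointwise convergence. For any two profiles, some subsequence converges to $\Phi$ at both. Along it, the assignments are eventually constant, and each payment is eventually constant or tends to zero.

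Condition (S1) clearly passes to the limit. If $y\in G$ and $(i,y)\succ(j,p_j)$ in the limit, then eventually $y\in G_m$ and, by the definition of a ranking, $(i,y)$ is above the offer that $j$ pays under $\Phi_m$. So (S2) passes to the limit as well. Finally, consider a true profile and a misreport of player $i$. If her payment under $\Phi$ after the misreport is at most her true budget $c_i>0$, then the same eventually holds under $\Phi_m$. Her utilities at both profiles then converge, and so the misreport is not profitable under $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $\calC$ is directed or $n=2$. By Lemma~\ref{lem:acyclic}, the restriction of $\beats$ to $[n]\times G_0$ extends to a linear order $\succ$. This is a ranking, since $y>\rho x$ implies $(i,y)\succ(j,x)$. Every $\succ$-stable outcome is $\beats$-stable, so Lemmas~\ref{lem:stable} and~\ref{lem:truthful} give the truthful mechanism.

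\paragraph{The price lists.}
If $(i,y)\succ(k,z)\succ(j,x)$ and the amounts are in $G$, then $x/\rho\leq z\leq\rho y$. So there are only finitely many offers between any two offers in $[n]\times G$, and this set has no highest or lowest offer. Hence, there is an order-preserving bijection $f$ from $[n]\times G$ to $\{2^k:k\in\Z\}$. For each $i$, the number $f(i,x)$ increases with $x$ and takes arbitrarily small and arbitrarily large values. Set $f(i,0)=0$ and
$$g_i(b)=\min\{x\in G_0:f(i,x)\geq b\}.$$
Let $M$ be EGFP with these price lists. Note that $g_i(f(i,x))=x$, and that $g_i(b)>0$ for $b>0$.

\paragraph{Equilibria are stable.}
Let $\bb$ be an equilibrium of $M$. By bidding zero everywhere, a player gets some position for free, so (S1) holds. For (S2), let $i\neq j$ and $y\in G$ satisfy $y\leq c_i$ and $(i,y)\succ(j,p_j)$. By (S1), we may assume that $s=\sigma_j<n$. Then $f(i,y)>f(j,p_j)\geq b_{j,s}$. Suppose that $i$ bids $f(i,y)$ for position $s$ and zero elsewhere. By Lemma~\ref{lem:deviation}, she gets a CTR of at least $\alpha_s$ and pays at most $y$. Hence, $u_i\geq\alpha_sv_i-y$. The outcome is thus $\succ$-stable, and Lemma~\ref{lem:stable} bounds its liquid welfare.

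\paragraph{Equilibria exist.}
Take a $\succ$-stable outcome $(\sigma,\pp)$ from Lemma~\ref{lem:truthful}. By (S1), the player in position $n$ pays nothing. Let $t$ be the first position whose holder pays nothing. If $t<n$, apply (S2) with $i$ the holder of $n$, $j$ the holder of $t$, and $y$ tending to zero. Since $v_i>0$, this gives $\alpha_t=\alpha_n$. So the positions $t,\dots,n$ have equal CTRs, and by (S1) they are all free.

For each position $s<t$ with holder $j$, let $j$ bid $f(j,p_j)$ and let every other player bid $\frac34f(j,p_j)$. All bids for the remaining positions are zero. These bids produce $(\sigma,\pp)$, up to a permutation of the positions $t,\dots,n$ that affects no utility.

Consider a deviation of player $i$. If she gets a position $s\geq t$, her utility is at most $\alpha_nv_i\leq u_i$. Suppose that she gets a position $s<t$, originally held by $j$. Another player was still competing for $s$, so $i$ bid at least $\frac34f(j,p_j)$ for it. Since the positive values of $f$ are powers of two, her payment $y\in G$ satisfies $f(i,y)\geq f(j,p_j)$. If $i=j$, then $y\geq p_j$. If $i\neq j$, then $(i,y)\succ(j,p_j)$, and either $y>c_i$ or (S2) applies. In no case does she gain, so the bids form an equilibrium.

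\paragraph{Arbitrary sets.}
It remains to treat an arbitrary $\calC$ with $n\geq3$. A bid now consists of an outcome with payments in $G_0$, a {\em demand} $(s,y)\in[n]\times G_0$, and a non-negative integer. A player {\em endorses} the outcome in her bid if her integer is $0$. The mechanism has three rules.
\begin{enumerate}
\item If all players endorse the same outcome, it is implemented.
\item Suppose that all players endorse $(\sigma,\pp)$, except for one player $i$ with demand $(s,y)$. If $s=\sigma_j$ for some $j\neq i$ and $(i,y)\beats(j,p_j)$, then $i$ gets position $s$ and pays $y$. Otherwise, she gets position $n$ for free.
\item In all other cases, the player with the largest integer, with ties broken by index, gets position $1$ for free.
\end{enumerate}
Under rules 2 and 3, the other players get the remaining positions in order of index and pay $1$ each.

Suppose that rule 2 or 3 applies, and let $k$ be one of these other players. Her opponents do not all endorse the same outcome: under rule 2 this is because $n\geq3$, and under rule 3 it is because neither earlier rule applies. So $k$ can get position $1$ for free by naming a large enough integer, and this increases her utility. Hence, every equilibrium falls under rule 1.

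Under rule 1, a deviating player can obtain position $n$ for free, or any position and price considered for her in (S2) with $R$ equal to $\beats$. She has no other affordable way to change her position or payment. The equilibrium outcomes are therefore exactly the $\beats$-stable ones, and Lemma~\ref{lem:stable} bounds their liquid welfare.

Finally, such an outcome exists for every $\vv$ and $\cc\in\calC$. By Lemma~\ref{lem:acyclic}, the relation $\beats$ extends to a linear order on the offers $(i,y)\in[n]\times G_0$ with $y\leq c_i$. Placing all other offers on top, in any order, gives a ranking $\succ$. Lemma~\ref{lem:truthful} provides a $\succ$-stable outcome. It is $\beats$-stable, because (S2) only compares offers within $\cc$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the infimum of $\lpoa(M,\calC)$ over admissible mechanisms is exactly $\rho(\calC)$. For product sets, Theorem~\ref{thm:values}(b) gives $\sup_{\cc\in\calC}\rho(\{\cc\})=\rho(\calC)$. So, in that case, $\rho(\calC)$ is also the infimum of the approximation ratios of deterministic truthful mechanisms.

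\section{Possible extensions}\label{sec:open}
We have determined the best liquid price of anarchy of admissible deterministic position mechanisms for every set of possible budget vectors. Our bounds are for the worst case over the CTRs, and the lower bound uses a steep drop after the first position. It would be interesting to find the best bound as a function of both $\calC$ and $\al$. We have also not addressed randomized mechanisms or mixed equilibria.

For truthful mechanisms, we have matching bounds only when $\calC$ is a product set. For other sets, the reports of some players may reveal the budgets of others, and we do not know the best ratio. Finally, the constructions behind Theorem~\ref{thm:upper} establish what is achievable without regard to computation, and the one for arbitrary sets relies on an integer game. Is there a natural auction that approaches $\rho(\calC)$ when $\calC$ is not directed?

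\end{document}
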